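# How Many Parameters Does a Partial Wasserstein Critic Need?

Claude

*Autonomous unpublished manuscript*

## Abstract

The partial Wasserstein adversarial network registers point sets by replacing the transport plan with a parametrized 1-Lipschitz potential, or critic. We determine the worst-case cost of this replacement. Suppose that $m$ of $r$ unit-mass source points in $\mathbb R^d$ are matched to a reference set of any size $q\ge r$, so that $k=r-m$ source points are discarded. Consider critics with $P$ real parameters that are definable in an o-minimal structure, which includes ReLU and sigmoid networks of any depth. The supremum of the approximation ratios that such critics can guarantee is exactly

$$\min\Big\{1,\ \frac{(\lfloor (P-1)/d\rfloor-k)_+}{m}\Big\}.$$

For sets of equal size and $k\ge1$, a positive ratio is possible if and only if $P\ge k+2$. If $P\le k$, the critic's loss is identically zero near almost every perfect alignment. The critics that approach the formula are not computationally small. However, a clipped maximum of $K\le r$ cones, which is a ReLU network with $O(dK)$ weights, is optimal up to a factor $O_d(\log(2r/K))$ once $K\ge C_dk$. We also exhibit plateaus of wrong global minimizers under uniform random clutter.

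## 1 Introduction

Partial optimal transport is a standard way to compare point sets that contain outliers: it matches a prescribed number of points and ignores the rest. Wang et al. (2022) derived a Kantorovich–Rubinstein (KR) dual for the partial Wasserstein-1 (PW) discrepancy, in which the only unknown function is a bounded Lipschitz potential. Their partial Wasserstein adversarial network (PWAN) represents this potential by a five-layer network, and they run it on sets of up to $7\times10^5$ points.

The duality is exact for the class of all Lipschitz potentials, but the method scales because it uses a much smaller class. Wang et al. check the resulting error on an example with tens of points. They observe that precision depends on the architecture, and leave this dependence unquantified (their Appx. F.2). One might therefore hope that a better architecture of fixed size would be accurate on all inputs.

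We show that this is impossible, and that the obstruction is the number $k$ of discarded points. The KR objective charges $k$ times the height of the potential, while each source point earns at most that height. A critic must therefore single out more than $k$ points before it makes an appreciable profit, and singling out a generic point uses up parameters.

Our contributions are the following.

- We find the exact optimal worst-case ratio of tame (o-minimally definable) critics for the mass-type PW discrepancy, with unit masses and reference sets of unrestricted size (Theorem 1).
- For $k\ge1$, we show that the obstruction appears near almost every perfect alignment of two sets of equal size. There, a critic with positive objective gives a non-negligible gradient to at most $P-1$ points (Theorem 2).
- We prove a sparse form of the KR duality: for $C_dk\le K\le r$, a potential made of $K$ cones certifies a fraction $K/r$ of the discrepancy, up to a factor $O_d(\log(2r/K))$ (Theorem 3).
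- For ReLU critics in a uniform random model, we give explicit lower bounds on the radius of the plateau where the loss is zero (Proposition 1).

## 2 Related Work

Partial transport was developed by Caffarelli & McCann (2010) and Figalli (2010). The dual used here is due to Wang et al. (2022) and, as a range penalty on the potential, to Nietert et al. (2022). Both works, and the extension by Wang et al. (2024), optimize it over neural networks. We know of no earlier approximation ratio, upper or lower, for this restricted problem.

More is known for complete transport. Suitable Lipschitz networks are universal as their size grows (Anil et al., 2019), although trained critics can estimate the distance poorly (Korotin et al., 2022). Arora et al. (2017) showed that a small discriminator cannot distinguish a distribution from a moderately large sample, up to an additive error. Proposition 1(a) applies their idea. Multiplicative comparisons involving finitely supported measures are known for sliced and max-sliced distances (Doss et al., 2023; Niles-Weed & Shkrob, 2026). These have neither a parameter budget nor discarded mass.

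Our impossibility results count dimensions. Sontag (1997) used this method to bound the size of generic sets that a network can shatter. Amir et al. (2023) used it to construct injective sum-pooled features, and also showed that differentiable features of this kind are never bi-Lipschitz. That result concerns a fixed feature map, whereas a critic is optimized anew for each pair of sets. Our constructions use McShane's (1934) extension and randomly shifted grids (Charikar, 2002; Indyk & Thaper, 2003).

## 3 Preliminaries on the PW Discrepancy

Let $\Omega\subset\mathbb R^d$ be a closed cube. The reference set $X\subset\Omega$ has $q$ points and the source set $Y\subset\Omega$ has $r\le q$ points. Points have unit mass and may repeat. Fix an integer $1\le m\le r$ and put $k=r-m$. The mass-type PW discrepancy $\mathcal L(X,Y)$ is the least total Euclidean length of a matching with $m$ pairs.

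A *potential* is a nonnegative 1-Lipschitz function on $\Omega$. Write $\mu=\sum_{y\in Y}\delta_y-\sum_{x\in X}\delta_x$. Theorem 2 of Wang et al. (2022), with the sign of the potential reversed and its bound optimized out, states that

$$\mathcal L(X,Y)=\max_g J(g),\qquad J(g)=\int g\,d\mu-k\max_\Omega g, \tag{1}$$

where $g$ ranges over potentials. The same holds for any other norm on $\mathbb R^d$.

## 4 Main Results

We formulate the problem in Sec. 4.1 and solve it in Sec. 4.2. Sec. 4.3 treats nearly aligned sets, and Sec. 4.4 gives a small critic. All proofs are in the appendix.

### 4.1 Problem Formulation

A *critic with $P\ge1$ parameters* is a family of potentials $\mathcal F=\{g_w:w\in W\}$ with $W\subseteq\mathbb R^P$. A trainable clipping level counts as a parameter. The loss and the *ratio* of $\mathcal F$ are

$$\mathcal L^{\mathcal F}(X,Y)=\max\Big\{0,\ \sup_{w}J(g_w)\Big\},\qquad \rho(\mathcal F)=\inf\frac{\mathcal L^{\mathcal F}(X,Y)}{\mathcal L(X,Y)}.$$

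The infimum is over all $Y$ with $r$ points and all finite $X$ with at least $r$ points such that $\mathcal L(X,Y)>0$. Thus the critic is assumed to be perfectly trained, and its architecture may depend on $r$, $m$ and $d$.

A critic is *tame* if the map $(w,z)\mapsto g_w(z)$ is definable in an o-minimal expansion of the real field (van den Dries, 1998). This covers all semialgebraic maps, such as networks built from ReLU, sorting, pooling and clipping. By Wilkie (1996), it also covers sigmoid, tanh and softmax; see also Kratsios et al. (2026). Depth, weight sharing and frozen weights are unrestricted. Keeping only the weights whose output is a potential preserves tameness. Periodic activations with unbounded argument are not covered.

### 4.2 The Optimal Ratio

**Theorem 1.** *For all $d,P\ge1$ and $1\le m\le r$,*

$$\sup_{\mathcal F}\rho(\mathcal F)=\min\Big\{1,\ \frac{(\lfloor (P-1)/d\rfloor-k)_+}{m}\Big\},$$

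*where the supremum is over tame critics with $P$ parameters. Semialgebraic critics approach the supremum.*

Each term has a simple meaning. One parameter sets the scale, and $d$ parameters locate one source point. The first $k$ located points only pay the penalty in (1). Every further point recovers one of the $m$ matched distances.

For example, take $10^6$ source points in $\mathbb R^3$ with 70% overlap. Every tame critic with at most $900{,}003$ parameters has ratio zero, and ratio $1/2$ requires at least $1{,}950{,}001$ parameters.

### 4.3 Behavior Near a Perfect Alignment

The hard instances for Theorem 1 have a very dense reference set. A similar obstruction occurs for sets of equal size, precisely where a registration method should converge.

**Theorem 2.** *Let $q=r$ and $k\ge1$, and let $\mathcal F$ be a tame critic with $P$ parameters. For almost every $X=(x_1,\dots,x_r)\in\Omega^r$ and every $\varepsilon>0$, there is $\delta>0$ with the following property. Suppose $|y_i-x_i|\le\delta$ for all $i$. Let $t_1\ge\dots\ge t_r$ be these distances in sorted order, and put $t_j=0$ for $j>r$. Then $\mathcal L(X,Y)=\sum_{j>k}t_j$, whereas:*

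*(a) $\mathcal L^{\mathcal F}(X,Y)\le\sum_{k<j<P}t_j+\varepsilon t_1$.*

*(b) Every $g\in\mathcal F$ with $J(g)>0$ is differentiable with $|\nabla g|\le\varepsilon$ at all but at most $P-1$ source points.*

*(c) If $P\le k$, then $\mathcal L^{\mathcal F}(X,Y)=0$.*

By comparison, when the distances are distinct and positive, the exact discrepancy has a gradient of norm one at $m$ source points. Since $J$ is positively homogeneous, (c) also holds for tame nonnegative families with arbitrary finite Lipschitz constants. Relaxing the Lipschitz constraint therefore does not remove the plateau.

**Corollary 1.** *Let $k\ge1$, and restrict the infimum defining $\rho$ to $q=r$. A tame critic with $P$ parameters and positive ratio exists if and only if $P\ge k+2$.*

### 4.4 A Small Critic That Is Nearly Optimal

The critics constructed for Theorem 1 have few real parameters, but they enumerate a very large finite list of shapes. To obtain a small network, let $\mathcal C_K$ consist of the functions

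$$g(z)=\min\Big\{h,\ \max_{1\le i\le K}\big(u_i-|z-c_i|_\infty\big)_+\Big\},\qquad h\ge0,\ u_i\in\mathbb R,\ c_i\in\mathbb R^d.$$

This critic has $(d+1)K+1$ parameters. Computing the maxima pairwise realizes it as a ReLU network with $O(dK)$ weights and depth $O(\log(2dK))$.

**Theorem 3.** *Let $\kappa=3^{-d}/32$. For every integer $K$ with $\max\{1,4k/\kappa\}\le K\le r$,*

$$\rho(\mathcal C_K)\ \ge\ \frac{\kappa^2}{16\sqrt d}\cdot\frac{K}{r\log_2(192\,r/K)}.$$

*Moreover, $\rho(\mathcal C_r)\ge1/\sqrt d$ for every $k$.*

In this range of $K$, Theorem 1 shows that no tame critic with $(d+1)K+1$ parameters has ratio above $4K/r$. Hence $\mathcal C_K$ is optimal up to a factor $O_d(\log(2r/K))$. The theorem also shows that $O_d(k+1)$ weights always suffice to give the neural loss the same zeros as the exact one.

## 5 An Example and Analysis

Theorem 2 gives no estimate of $\delta$, because it allows arbitrary depth. For ReLU networks of known size, the plateau can be quantified. In the following example, $m$ is exactly the true overlap.

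Let $\Omega=[-1,2]^d$. Draw a set $Z$ of $m\ge2$ inliers and two sets $O,O'$ of $k\ge1$ outliers each, all independently and uniformly from $[0,1]^d$. For translations $|\xi|\le1$, put

$$X=Z\cup O,\qquad Y_\xi=(Z\cup O')+\xi.$$

**Proposition 1.** *There is $c=c(d)>0$ such that the following holds. Let $\mathcal F$ be computed by a ReLU architecture with $D$ layers and $P\ge2$ weights and biases in total, with a bias at every unit. With probability at least $0.99$, the discrepancy $\mathcal L(X,Y_\xi)$ vanishes only at $\xi=0$, while $\mathcal L^{\mathcal F}(X,Y_\xi)=0$*

*(a) for all $|\xi|\le ck/r$, provided $PD\log P\le ck^2/r$;*

*(b) for all $|\xi|\le ck/\big(r(P+1)^D\big)$, provided $PD\log P\,\log r\le ck$.*

For a fixed outlier fraction and a fixed network, (a) gives a plateau whose radius does not shrink as $r$ grows. For bounded depth, (b) gives a plateau of inverse-polynomial radius until the network size is within logarithmic factors of $k$. By Theorem 3, a network of size $O_d(k)$ and logarithmic depth has no such plateau.

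## 6 Conclusion

We determined the best worst-case accuracy of a tame critic for the mass-type PW discrepancy. The KR form avoids storing a transport plan, but any multiplicative guarantee still needs more parameters than discarded points. A constant ratio needs a number of parameters proportional to $r$.

Two questions remain open. First, we do not know whether the logarithm in Theorem 3 is necessary for networks of total size $O_d(K)$. Second, for $q=r$ and $k\ge1$ we found the exact threshold for a positive ratio, but not the exact ratio when $d\ge2$.

# Appendix

Appx. A proves two lemmas. Appx. B, C and D prove Theorems 1, 2 and 3, and Appx. E proves Proposition 1.

## A Preliminaries

### A.1 Optimal Potentials

**Lemma 1.** *Fix any norm and an optimal matching $M$ with $m$ pairs, of cost $L$. There is a maximizer $g$ of (1), with $H=\max g$, such that:*

1. *$g(y)-g(x)=\|x-y\|$ for $(x,y)\in M$, $g=H$ at unmatched source points, and $g=0$ at unmatched reference points;*
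2. *$H\le L$;*
3. *$g(z)=\max_{y\in Y}(g(y)-\|z-y\|)_+$.*

*Proof.* For every potential,

$$J(g)=\sum_{(x,y)\in M}\big(g(y)-g(x)\big)-\sum_{y\text{ unmatched}}\big(H-g(y)\big)-\sum_{x\text{ unmatched}}g(x).$$

Hence $g$ is optimal exactly when item 1 holds.

Take a maximizer, and let $G$ be the union of the intervals $[g(x),g(y)]$ over $(x,y)\in M$. Let $\psi(t)$ be the length of $G\cap[0,t]$. Then $\psi\circ g$ is a potential satisfying item 1, and its maximum is at most $L$. Replace $g$ by it.

The right-hand side of item 3 is now a potential that is at most $g$ and equals $g$ on $Y$. It is therefore optimal and satisfies all three items. ∎

### A.2 A Critic Can Locate Only Few Points

We use the following standard facts about definable sets and functions (van den Dries, 1998, Chapters 3, 4 and 7).

- A set fibered over a subset of $\mathbb R^P$, with fibers of dimension at most $e$, has dimension at most $P+e$. Definable maps do not increase dimension.
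- For nonempty $E$, $\dim(\overline E\setminus E)<\dim E$. The boundary of a subset of $\mathbb R^d$ has dimension less than $d$.
- A subset of $\mathbb R^n$ of dimension less than $n$ is Lebesgue null. A countable set is finite.
- A function on $\Omega$ is $C^1$ outside a closed set of dimension less than $d$.

**Lemma 2.** *Let $\mathcal F$ be a tame critic with $P$ parameters, and put $H(w)=\max g_w$. Let $B(w)\subset\mathbb R^d$ be a definable family of sets of dimension at most $e$, where $0\le e<d$. For almost every $(z_1,\dots,z_r)\in\Omega^r$ there is $\gamma>0$ such that, whenever $0<H(w)\le\gamma$, at most $\lfloor (P-1)/(d-e)\rfloor$ of the $z_i$ lie within distance $\gamma$ of $B(w)$.*

*Proof.* Let $n=\lfloor (P-1)/(d-e)\rfloor+1$, so that $P+ne\le nd$. The definable set

$$E=\{(b_1,\dots,b_n,H(w)):\ w\in W,\ H(w)>0,\ b_1,\dots,b_n\in B(w)\}$$

has dimension at most $P+ne\le nd$. Put $E_0=\{b:(b,0)\in\overline E\}$. Since $E_0\times\{0\}\subseteq\overline E\setminus E$, the set $E_0\subset\mathbb R^{nd}$ has dimension less than $nd$ and is null.

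Thus, for almost every $(z_i)$, no tuple $z_I$ formed from $n$ distinct indices lies in $E_0$. The finitely many points $(z_I,0)$ then have positive distance from $E$, and any sufficiently small $\gamma$ works. ∎

## B Proof of Theorem 1

Put $s=\lfloor(P-1)/d\rfloor$. By (1), every critic has $0\le\rho\le1$.

### B.1 The Hard Instances

Let $B(w)$ be the set of strict local maximizers on $\Omega$ of $z\mapsto(g_w(z),z)$, with values ordered lexicographically. This family is definable. Each point of $B(w)$ is the unique maximizer in some rational ball, so $B(w)$ is countable and hence finite. Choose a set $Y$ of $r$ distinct interior points for which Lemma 2 holds with $e=0$, and let $\gamma$ be the resulting constant.

Fix $0<\varepsilon\le1/3$. Take $\delta\le\gamma/2$ so small that the closed $\delta$-balls around the source points are disjoint and interior to $\Omega$. Let $\Omega'$ be $\Omega$ with the corresponding open balls removed. Choose a finite set $X\subset\Omega'$ such that:

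- $X$ contains a point on each of the $r$ spheres;
- every point of $\Omega'$ has at least $r/\varepsilon$ points of $X$ within distance $\varepsilon\delta$.

Then $\mathcal L(X,Y)=m\delta$.

Suppose $g=g_w$ has $J(g)>0$, and write $H=H(w)>0$. Then $\sum_Xg<rH$, so the density of $X$ gives $g\le\varepsilon\delta+\varepsilon H$ on $\Omega'$. Every point of $\Omega$ is within $\delta$ of $\Omega'$. Hence $H\le\delta+\varepsilon\delta+\varepsilon H$, which implies $H\le2\delta\le\gamma$. Substituting back,

$$g\le3\varepsilon\delta\ \text{ on }\Omega',\qquad H\le(1+3\varepsilon)\delta.$$

If $g(y)>3\varepsilon\delta$, the lexicographic maximizer on the closed ball around $y$ lies in the interior of that ball, and so belongs to $B(w)$. By Lemma 2, this happens for at most $s$ source points. Therefore

$$J(g)\le sH+3r\varepsilon\delta-kH\le(s-k)_+(1+3\varepsilon)\delta+3r\varepsilon\delta.$$

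Dividing by $m\delta$ and letting $\varepsilon\to0$ gives $\rho(\mathcal F)\le(s-k)_+/m$.

### B.2 The Matching Construction

We may assume $s>k$. By leaving parameters unused, we may also assume $s\le r$.

**The critic.** Fix an integer $N\ge1$. A *pattern* is a list of at most $r$ triples $(i,v,u)$ with

$$i\in\{1,\dots,s\},\qquad v\in\mathbb Z^d,\ |v|_\infty\le2rN,\qquad u\in\{1,\dots,N\}.$$

Each pattern defines the semialgebraic family of potentials

$$z\mapsto\max_{(i,v,u)}\big(\lambda u-|z-c_i-\lambda v|\big)_+, \tag{2}$$

with parameters $c_1,\dots,c_s\in\Omega$ and $0<\lambda\le r\operatorname{diam}\Omega$. The empty pattern gives the zero function. There are finitely many patterns, and their parameter sets are bounded. Translating these sets apart in $\mathbb R^{ds+1}$ combines them into one semialgebraic critic $\mathcal F_N$ with $ds+1\le P$ parameters.

**Keeping $s$ clusters.** Let $L=\mathcal L(X,Y)>0$, and take $M,g,H$ from Lemma 1. Join two source points when their distance is at most $2L$, and call the connected components *clusters*. Mark the $k$ unmatched source points and the source points of the $s-k$ longest pairs in $M$. Let $S$ be the union of the at most $s$ clusters that contain a marked point, and put

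$$g_S(z)=\max_{y\in S}\big(g(y)-|z-y|\big)_+.$$

Then $g_S\le g$, with equality on $S$.

Suppose $g_S(x)>0$ for a reference point $x$. Then $g(x)>0$, so $x$ is matched. Also, $x$ is within $H\le L$ of $S$ and within $L$ of its partner, so the partner belongs to $S$. The unmatched source points contribute $kH$, which covers the penalty. Consequently

$$J(g_S)\ge\sum_{(x,y)\in M,\ y\in S}\big(g(y)-g(x)\big)\ge\frac{s-k}{m}L.$$

**Rounding.** Put $\lambda=L/N$, and place one anchor $c_i$ at a point of each chosen cluster. Each $y\in S$ is within $2(r-1)L$ of its anchor. Hence there is an admissible $v$ with $|y-c_i-\lambda v|\le\sqrt d\,\lambda$. Set $u=\lfloor g(y)/\lambda-\sqrt d\rfloor\le N$, and omit the triple if $u\le0$.

The resulting function (2) is at most $g_S$ everywhere and at least $g-(2\sqrt d+1)\lambda$ on $S$. Our bound on $J(g_S)$ counted only source points in $S$, so it survives with a loss of at most $r(2\sqrt d+1)\lambda$. Thus

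$$\rho(\mathcal F_N)\ge\frac{s-k}{m}-\frac{r(2\sqrt d+1)}{N}.$$

Letting $N\to\infty$ completes the proof. ∎

## C Nearly Aligned Sets

*Proof of Theorem 2.* A countable union of null sets is null, so it suffices to treat one $\varepsilon\in(0,1]$. Put $\varepsilon'=\varepsilon/(r\sqrt d)$. Let $U(w)$ be the set of interior points of $\Omega$ near which $g_w$ is $C^1$. Let $B(w)$ be the union of:

- the set $\Omega\setminus U(w)$;
- the boundaries of the sets $\{z\in U(w):\pm\partial_jg_w(z)>\varepsilon'\}$, for $1\le j\le d$;
- the boundaries of the sets $\{z\in\Omega:g_w(z)>lH(w)/r\}$, for integers $0\le l<r$.

This is a definable family of sets of dimension at most $d-1$. For almost every $X$, Lemma 2 gives a constant $\gamma$. Shrink it so that the closed $\gamma$-balls around the $x_i$ are disjoint and interior to $\Omega$. Put $\delta=\varepsilon'\gamma/r$. Then $x_i$ is the reference point nearest to $y_i$, which gives $\mathcal L=\sum_{j>k}t_j$.

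Suppose $g=g_w$ has $J(g)>0$, and write $H=H(w)$. Since $k\ge1$,

$$0<H\le kH<\sum_jt_j\le\varepsilon'\gamma\le\gamma.$$

By Lemma 2, the set $I$ of indices whose balls meet $B(w)$ has at most $P-1$ elements.

For $i\notin I$, the function $g$ is $C^1$ on the ball around $x_i$. If $\pm\partial_jg>\varepsilon'$ at one point of this ball, then the same holds throughout it, by connectedness. The function would then vary by more than $2\varepsilon'\gamma>H$, which is impossible. Hence $|\nabla g|\le\varepsilon/r$ on the ball, proving (b). It follows that

$$J(g)\le\sum_{i\in I}\min\{|y_i-x_i|,H\}-kH+\varepsilon t_1\le\sum_{k<j<P}t_j+\varepsilon t_1,$$

which proves (a).

Finally, for $i\notin I$ the ball lies on one side of each level $lH/r$. Hence $g(y_i)-g(x_i)\le H/r$, and

$$0<J(g)\le(P-1)H+H-kH.$$

This forces $P>k$, proving (c). ∎

*Proof of Corollary 1.* If $P\le k+1$, apply Theorem 2(a) with all distances equal and positive. The ratio is at most $\varepsilon/m$ for every $\varepsilon>0$, so it is zero.

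Now let $P\ge k+2$. Fix $(d-1)r^2+1$ unit vectors, any $d$ of which are linearly independent. By compactness, there is $c>0$ such that, for each $v\in\mathbb R^d$, at most $d-1$ of these vectors $u$ satisfy $|\langle u,v\rangle|<c|v|$. For any $X,Y$, one of the vectors therefore satisfies $|\langle u,x-y\rangle|\ge c|x-y|$ for all $r^2$ pairs. Projection onto it retains at least a fraction $c$ of $\mathcal L$.

On an interval containing all these projections of $\Omega$, Appx. B.2 gives a one-dimensional critic with $k+2$ parameters and ratio at least $1/(2m)$. Compose it with each projection, and combine the finitely many families as before. The resulting critic has ratio at least $c/(2m)$. ∎

**Remark.** Choosing a projection that preserves all pairwise distances up to a factor is a standard device, used for example by Doss et al. (2023).

## D Proof of Theorem 3

We work in the $\ell_\infty$ norm. This decreases the discrepancy by a factor of at most $\sqrt d$, and potentials for this norm are also Euclidean potentials. The claim about $\mathcal C_r$ follows at once from Lemma 1.

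Let $L_j$ be the optimal $\ell_\infty$ cost when $j$ source points are discarded, with $L_r=0$. Assume $L_k>0$, and put $\Lambda=\log_2(192r/K)$. It suffices to find $\tilde g\in\mathcal C_K$ with

$$J(\tilde g)\ge\frac{\kappa^2K}{16\Lambda r}\,L_k. \tag{3}$$

### D.1 The Case $L_K\le L_k/4$

Remove the pairs of an optimal matching of size $r-K$. This leaves $K$ source points and at least $K$ reference points. Matching all but $k$ of the remaining source points costs at least $L_k-L_K$, since otherwise restoring the removed pairs would give a cost below $L_k$.

Apply Lemma 1 to the remaining points. It gives a maximum of $K$ cones whose objective on those points is at least $L_k-L_K$. Restoring the removed pairs lowers the objective by at most $L_K$. Hence $J\ge L_k-2L_K\ge L_k/2$, which implies (3).

### D.2 The Case $L_K>L_k/4$

Write $L=L_K$. Let $g$, of height $H$, be the potential from Lemma 1 for $K$ discarded points, extended to $\mathbb R^d$ by item 3. Then

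$$\int g\,d\mu=L+KH.$$

Using $g$ in (1) gives $L+(K-k)H\le L_k<4L$. Since $k\le K/2$, we obtain $H\le6L/K$. Every matched pair has length at most $H$, so also $H\ge L/r$.

Put $a_j=2^jL/(8r)$, and let $T$ be the least index with $a_T\ge H$. Then $a_T<2H$, and therefore

$$T+1\le\Lambda,\qquad \sum_{j=0}^Ta_j\le4H. \tag{4}$$

**Step 1: choosing a scale.** Define the excess of a cube and its averaged positive part by

$$\varphi(c,\ell)=\mu\{z:|z-c|_\infty\le\ell\},\qquad \Phi(\ell)=(2\ell)^{-d}\int_{\mathbb R^d}\varphi(c,\ell)_+\,dc.$$

Fix $\theta\in[1,2]$. Take nested cubic grids of side $2\theta a_j$, for $0\le j\le T$, with a common uniform random shift. Let $g_j$ equal the infimum of $g$ on each cell of grid $j$, and put $g_{T+1}=0$.

We have $0\le g-g_0\le4a_0$, so $\int(g-g_0)\,d\mu\le4ra_0=L/2$. Each difference $g_j-g_{j+1}$ is constant on the cells of grid $j$, with values in $[0,4\theta a_j]$. The expected sum of $\mu(Q)_+$ over these cells $Q$ is $\Phi(\theta a_j)$. Therefore

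$$\frac L2+KH\le4\sum_{j=0}^T\theta a_j\,\Phi(\theta a_j).$$

Integrating over $\theta\in[1,2]$ gives

$$\frac L2+KH\le8\sum_{j=0}^T\int_{a_j}^{2a_j}\Phi(\ell)\,d\ell.$$

By (4), some $a=a_j$ satisfies

$$\int_a^{2a}\Phi(\ell)\,d\ell\ge\frac{L}{16\Lambda}+\frac{Ka}{32}.$$

**Step 2: choosing disjoint cubes.** For a uniform random translate $\Gamma$ of $6a\mathbb Z^d$ and any $\ell\ge a$,

$$\mathbb E\sum_{c\in\Gamma}\varphi(c,\ell)_+=\Big(\frac{2\ell}{6a}\Big)^d\Phi(\ell)\ge3^{-d}\Phi(\ell).$$

We can therefore fix $\Gamma$ with

$$\sum_{c\in\Gamma}\int_a^{2a}\varphi(c,\ell)_+\,d\ell\ge\frac{2\kappa L}{\Lambda}+\kappa Ka. \tag{5}$$

The cubes of radius $2a$ around $\Gamma$ are disjoint. If $n_c$ counts the source points in the cube around $c$, then $\sum_cn_c\le r$.

**Step 3: using integrality.** The function $\ell\mapsto\varphi(c,\ell)$ is an integer-valued step function that vanishes for $\ell<0$. Its upward jumps on $[0,2a]$ total at most $n_c$. Hence the sets

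$$\{\ell\in[a,2a]:\varphi(c,\ell)\ge i\},\qquad i=1,2,\dots,$$

have at most $n_c$ component intervals altogether. The indicators of these intervals sum to $\varphi(c,\cdot)_+$ on $[a,2a]$.

Put $h=\kappa L/(\Lambda r)$, and call an interval *long* if its length is at least $h$. Over all centers, the other intervals have total length at most $rh=\kappa L/\Lambda$. Let $A_c$ be the sum of the lengths of the long intervals at $c$. By (5),

$$\sum_cA_c\ge\kappa Ka.$$

Suppose $A_c>0$, and let $R_c\subseteq[a,2a]$ be the union of the long intervals at $c$. On $R_c$ we have $\varphi(c,\cdot)\ge1$, and its integral over $R_c$ is at least $A_c$. A component of $R_c$ of length $b\ge h$ can be covered by at most $2b/h$ intervals of length $h$ lying in its closure. So at most $2a/h$ such intervals cover $R_c$. One of them, say $[u_c-h,u_c]$, satisfies

$$v_c:=\frac1h\int_{u_c-h}^{u_c}\varphi(c,\ell)\,d\ell\ge\max\Big\{1,\frac{A_c}{2a}\Big\}.$$

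**Step 4: the potential.** If at least $K$ centers have $A_c>0$, keep any $K$ of them. Otherwise keep all of them. In both cases, the kept centers satisfy $\sum v_c\ge\kappa K/2$. Define

$$\tilde g(z)=\sum_{c\text{ kept}}\int_{u_c-h}^{u_c}\mathbf 1\{|z-c|_\infty\le\ell\}\,d\ell=\sum_{c\text{ kept}}\min\{h,(u_c-|z-c|_\infty)_+\}.$$

The summands have disjoint supports, so $\tilde g\in\mathcal C_K$ and $\max\tilde g\le h$. Since $k\le\kappa K/4$,

$$J(\tilde g)\ge h\Big(\frac{\kappa K}{2}-k\Big)\ge\frac{\kappa^2K}{4\Lambda r}\,L.$$

Together with $L>L_k/4$, this proves (3). ∎

**Remark.** Step 1 adapts the shifted-grid bound of Charikar (2002) and Indyk & Thaper (2003). That bound alone does not pay the penalty in (1), because a smoothed cube may have excess far below one. Step 3 uses the unit masses to select radii at which the excess is at least one.

## E Proof of Proposition 1

Almost surely, all ordered pairs of distinct sample points have different difference vectors. For $\xi\ne0$, the sets $X$ and $Y_\xi$ then share at most one point. Since $m\ge2$, the exact discrepancy vanishes only at $\xi=0$.

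Let $\mathcal A$ be the class of strict superlevel sets in $\mathbb R^d$ of all functions computed by the architecture. Since

$$J(g)=\int_0^{\max g}\big(\mu\{g>\tau\}-k\big)\,d\tau,$$

it suffices to show that $\mu(A)\le k$ for every $A\in\mathcal A$.

Levels and translations can be absorbed into the biases. Hence $\mathcal A$ is translation invariant and has VC dimension $O(V)$, where $V=PD\log P$ (Bartlett et al., 2019). Differences of two members of $\mathcal A$ also form a class of VC dimension $O(V)$.

Let $\nu$ be the uniform measure on $[0,1]^d$. We use two standard bounds for a class of VC dimension $O(V)$ and an i.i.d. sample $S$ of size $n$ from $\nu$ (Boucheron et al., 2005). With probability at least $0.999$, every $A$ in the class satisfies

$$\big|\#(S\cap A)-n\nu(A)\big|\le C\sqrt{nV},\qquad \#(S\cap A)\le2n\nu(A)+CV\log(2n). \tag{6}$$

Here and below, $C$ denotes an absolute constant. Apply (6) to $Z$, $O$ and $O'$ for the class $\mathcal A$, and to $Z$ for the class of differences. All four events hold together with probability at least $0.99$. Now write

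$$\mu(A)=\big[\#(Z\cap(A-\xi))-\#(Z\cap A)\big]+\big[\#(O'\cap(A-\xi))-\#(O\cap A)\big]. \tag{7}$$

**(a)** Since $|\nu(A-\xi)-\nu(A)|\le\sqrt d\,|\xi|$, the first bound in (6) gives

$$\mu(A)\le\sqrt d\,r|\xi|+C\sqrt{rV}.$$

Under the hypotheses of (a), this is at most $k$ when $c$ is small enough.

**(b)** Along any line, each layer multiplies the number of affine pieces by at most $P+1$. Thus $A$ meets a line in at most $(P+1)^D$ intervals. On a line parallel to $\xi$, the set $(A-\xi)\setminus A$ therefore has length at most $(P+1)^D|\xi|$. A projection of the unit cube onto a hyperplane has volume at most $\sqrt d$, so

$$\nu\big((A-\xi)\setminus A\big)\le\sqrt d\,(P+1)^D|\xi|.$$

The first bracket in (7) is at most $\#\big(Z\cap((A-\xi)\setminus A)\big)$. Apply the second bound in (6) to it, and the first bound to the second bracket. This gives

$$\mu(A)\le2\sqrt d\,r(P+1)^D|\xi|+CV\log(2r)+\sqrt d\,k|\xi|+C\sqrt{kV}.$$

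Under the hypotheses of (b), this is at most $k$ when $c$ is small enough. ∎
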